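# Distribution Regression Without a Doubling Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In distribution regression, a response $Y=f(P)+\mu$ is predicted from a sample drawn from an unobserved distribution $P$. Póczos, Rinaldo, Singh and Wasserman obtained polynomial rates when the law of $P$ has small doubling dimension, and left lower bounds for the general case to future work. We determine the minimax risk in the general case, up to constants. Suppose there are $m$ samples of size $n$ from $s$-Hölder densities on $[0,1]^k$, $s\le1$, and that $f$ has smoothness $\beta>0$ in the $L_1$ norm. Then the minimax risk is of order
$$(\log m)^{-\alpha}+n^{-\alpha k/(2s+k)}+n^{-1/2},\qquad \alpha=\frac{\beta s}{k}+\min\Bigl\{(\beta-1)_+,\frac\beta2\Bigr\}.$$
The second summand of $\alpha$ does not depend on the dimension, and it appears as soon as $f$ is smoother than Lipschitz. We also find the exact smoothness threshold for root-$n$ estimation of a known functional. For observed covariates, we show that uniform consistency requires norm compactness of the family of densities when $\beta\le1$, but only weak compactness when $\beta>1$.

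## 1 Introduction

Regression on an infinite-dimensional covariate is usually made tractable by assuming that the covariate has low intrinsic dimension. Póczos et al. (2013) took this route for covariates that are probability distributions. They assumed that the regression functional is Hölder of order $\beta\le1$ in the $L_1$ distance, and that the covariates come from a doubling measure. They anticipated very slow rates without the second assumption. This paper finds those rates, for every order of smoothness.

The model is the following. Let $\mathbb D$ be the set of probability densities on $\mathcal K=[0,1]^k$, with the $L_1$ norm $\|\cdot\|$. We identify a distribution $P$ with its density $p$. The triples $(P_i,\mathcal X_i,Y_i)$, $i\le m+1$, are i.i.d. Here $P_i$ is drawn from a measure $\mathcal P$ on $\mathbb D$, the set $\mathcal X_i$ consists of $n$ independent draws from $P_i$, and
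$$Y_i=f(P_i)+\mu_i .$$
From $(\mathcal X_i,Y_i)_{i\le m}$ and $\mathcal X_{m+1}$ we must estimate $f(P_{m+1})$.

There is a natural guess for the risk. With $m$ examples one can cover the $s$-Hölder densities to accuracy $(\log m)^{-s/k}$. With $n$ points one can estimate a density to accuracy $n^{-s/(2s+k)}$. Taylor expansion suggests raising both accuracies to the power $\beta$.

*Our main result* shows that this guess is correct for $\beta\le 1$ and too pessimistic for every $\beta>1$. The true rate involves the additional exponent
$$\gamma=\gamma(\beta)=\begin{cases}0,&0<\beta\le1,\\ \beta-1,&1\le\beta\le2,\\ \beta/2,&\beta\ge2.\end{cases}$$
Thus the exponents tend to zero with growing $k$ precisely in the range $\beta\le1$ considered by Póczos et al. The reason for the gain is that a functional that is smooth in $L_1$ barely reacts to many small independent perturbations, even when their total $L_1$ norm is large.

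**Outline.** Section 2 reviews earlier work. Section 3 defines the estimator and lists the assumptions. Section 4 states the risk bounds, and Section 5 proves them. Section 6 removes the smoothness of the densities. Section 7 illustrates the exponents, and Section 8 concludes. The technical lemmas are proved in the supplementary material.

## 2 Related work

The general risk bound of Póczos et al. (2013) multiplies $n^{-1/(k+2)}$ by an inverse small ball probability. Without a doubling assumption, this factor can be exponentially large in the inverse bandwidth. Much of the later theory places $f$ in a reproducing kernel Hilbert space, or compares with the best element of one (Szabó et al., 2016; Bachoc et al., 2023; Kim and Kim, 2026).

Logarithmic rates are familiar for exactly observed functional covariates (Mas, 2012; Meister, 2016). For $\beta\le1$, our term in $m$ is the rate that Meister derives from metric entropy, and the entropy of Lipschitz functionals goes back to Kolmogorov and Tikhomirov (1959). Kovachki et al. (2024) prove logarithmic lower bounds for learning differentiable operators. Our contribution lies mainly in the range $\beta>1$, where we know of no earlier matching bounds in $L_1$.

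Estimation of a known smooth functional was studied by Ibragimov et al. (1986) and Nemirovski (2000). For functionals that are smooth in $L_2$, their root-$n$ threshold in Gaussian white noise reads $\beta=1+k/(2s)$ in our notation. General Banach space bounds have the form $n^{-1/2}+(\text{estimation error})^\beta$ (Koltchinskii and Li, 2023; see also Chang and Kuchibhotla, 2026). With error $n^{-s/(2s+k)}$, this form gives the same threshold. For functionals that are smooth in total variation, Jourdain and Tse (2021) prove a central limit theorem for the empirical plug-in under a condition corresponding to $\beta>3/2$. We show that the exact threshold is $1+k/(2k+2s)$, which is below both.

We borrow several tools. The martingale argument in Lemma 4 is of the kind used by Jourdain and Tse. Extrapolation in the sample size appears in Butzer (1953) and, for functionals of measures with sufficiently many derivatives, in Chassagneux et al. (2022). Lemma 5 gives its remainder at every real order $\beta$. The sampling step in Section 5.3 is Maurey's empirical method (Pisier, 1981). A qualitative relative of Section 6 is the weak sequential continuity of polynomials on $L_1$ (Ryan, 1979); see Hájek and Johanis (2014) for related results on smooth maps.

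## 3 The Spiked Histogram Estimator

We first estimate $g(P)$ from one sample $\mathcal X$, for a given functional $g:\mathbb D\to[-1,1]$. We then select $g$ by least squares.

For a $k$th power $J$, cut $\mathcal K$ into $J$ equal cubes. Let $e_x$ be the uniform density on the cube containing $x$, and let $p^J=\int e_x\,p(x)\,dx$. For large $J$, $e_x$ is a spike at $x$.

Put
$$t=\lfloor n^{1/(2s+k)}\rfloor^k,\qquad a=\sqrt{t/n},\tag{1}$$
so that $a\asymp t^{-s/k}$. Cut $\mathcal K$ into equal cubes $I_1,\dots,I_t$. Let $u_j$ be the uniform density on $I_j$, let $N_j$ be the number of sample points in $I_j$, and let $\hat Q_j$ be their empirical distribution.

If $\beta\le1$, let $T_g(\mathcal X)=g(\sum_jN_ju_j/n)$. If $\beta>1$, define for each nonempty cube
$$\tau_j=\min\Bigl\{1,\frac{\Lambda}{aN_j}\Bigr\},\qquad \hat\rho_j=u_j+\frac{\hat Q_j-u_j}{\tau_j}.$$
Each $\hat\rho_j$ is a signed measure of total mass one. Let $T_g(\mathcal X)$ be the truncation to $[-1,1]$ of
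$$\int g\Bigl(\sum_j\frac{N_j}{n}\bigl[(1-\tau_j)u_j+\tau_je_{x_j}\bigr]\Bigr)\prod_j\hat\rho_j(dx_j),\tag{2}$$
where $j$ runs over the nonempty cubes. The argument of $g$ is a histogram with one spike per cube. On average, the spikes restore the detail that the histogram has lost. The constant $\Lambda$ and the resolution $J$ are chosen in Section 5.2.

Given a finite set $\mathcal F$ of functionals, chosen in Section 5, our prediction is
$$\hat Y=T_{\hat g}(\mathcal X_{m+1}),\qquad \hat g\in\arg\min_{g\in\mathcal F}\sum_{i=1}^m\bigl(Y_i-T_g(\mathcal X_i)\bigr)^2 .$$

To state the assumptions, let $r=\lceil\beta\rceil-1$. A function $g$ on a convex subset $G$ of a normed space is *$\beta$-smooth* if it has Fréchet derivatives $g^{(0)}=g,\dots,g^{(r)}$ relative to $G$, and
$$[g]_\beta=\sup_{x\ne y}\frac{\|g^{(r)}(x)-g^{(r)}(y)\|}{\|x-y\|^{\beta-r}}<\infty .$$
Derivatives are symmetric multilinear forms on the span of $G-G$, with the operator norm. The Taylor polynomial of order $r$ at $x$ then approximates $g(y)$ within $[g]_\beta\|y-x\|^\beta$.

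**Assumptions**

- *(A1) Smooth functional.* The functional $f$ belongs to the class $\mathcal M_\beta$ of $\beta$-smooth functions on $(\mathbb D,\|\cdot\|)$ with $[f]_\beta\le1$ and $\sup_p\|f^{(j)}(p)\|\le1$ for $0\le j\le r$.
- *(A2) Hölder densities.* The measure $\mathcal P$ is supported on $\mathcal H=\{p\in\mathbb D:|p(x)-p(y)|\le L|x-y|^s\}$, where $0<s\le1$ and $L>0$. These densities are bounded by $B=1+Lk^{s/2}$.
- *(A3) Bounded response.* We have $\mathbb E[\mu_i\mid P_i,\mathcal X_i]=0$ and $|Y_i|\le B_Y$, where $B_Y\ge1$.

The setting of Póczos et al. corresponds to $\beta\le1$ and $s=1$. Up to scaling, (A1) holds for any $\beta$-smooth function of finitely many integrals $\int K\,dP^{\otimes j}$ with bounded measurable kernels. We will use that $|f(p)-f(q)|\le\|p-q\|^{\min(\beta,1)}$ for $f\in\mathcal M_\beta$, and that $\mathcal M_\beta\subset\mathcal M_2$ for $\beta>2$.

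## 4 Upper and Lower Bounds on Risk

The minimax excess prediction risk is
$$R^*(m,n)=\inf_{\hat Y}\sup\ \mathbb E\,|\hat Y-f(P_{m+1})|,$$
where the infimum is over all predictors and the supremum is over all models satisfying (A1)–(A3). The constants $c,C>0$, and those implicit in $\asymp$, depend only on $\beta,s,k,L,B_Y$ and may change from line to line. Write
$$\alpha=\gamma+\frac{\beta s}{k},\qquad \delta_n=n^{-\alpha k/(2s+k)}+n^{-1/2}.$$

**Theorem 1.** *For every $\beta>0$, and all $m\ge2$ and $n\ge1$,*
$$R^*(m,n)\asymp(\log m)^{-\alpha}+\delta_n .$$
*The lower bound holds even when $\mu_i=0$.*

In particular, the term in $m$ determines the rate if and only if $n\gtrsim(\log m)^{\max\{1+2s/k,\,2\alpha\}}$. In the setting of Póczos et al., the risk is of order $(\log m)^{-\beta/k}+n^{-\beta/(k+2)}$. The critical sample size is then $(\log m)^{1+2/k}$, which is the order appearing in their assumption (A5).

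The two parts of the rate come from the following two results.

**Theorem 2.** *Let $T$ range over estimators based on $n$ draws from $p$. Then*
$$\sup_{f\in\mathcal M_\beta}\ \inf_T\ \sup_{p\in\mathcal H}\ \bigl(\mathbb E_p(T-f(p))^2\bigr)^{1/2}\asymp\delta_n,$$
*and $T_f$ attains the upper bound. Hence this risk is $O(n^{-1/2})$ if and only if*
$$\beta\ge1+\frac{k}{2(k+s)} .$$

Call $\mathcal F\subset\mathcal M_\beta$ an *$\varepsilon$-net* if every $f\in\mathcal M_\beta$ is within $\varepsilon$ of some $g\in\mathcal F$, uniformly on $\mathcal H$. Let $N(\varepsilon)$ be the least size of an $\varepsilon$-net.

**Theorem 3.** *As $\varepsilon\to0$, $\ \log\log N(\varepsilon)\asymp\varepsilon^{-1/\alpha}$.*

## 5 Proofs of Theorems 1–3

We first deduce the upper bound in Theorem 1 from the other two theorems. By (A3),
$$\mathbb E(Y-T_g(\mathcal X))^2=\mathbb E\mu^2+\mathbb E(T_g(\mathcal X)-f(P))^2 .$$
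The losses are bounded. If $\mathcal F$ is a smallest $\varepsilon$-net, Hoeffding's maximal inequality therefore gives
$$\mathbb E(\hat Y-f(P_{m+1}))^2\le 2\sup_{g\in\mathcal M_\beta,\,p\in\mathcal H}\mathbb E_p(T_g-g(p))^2+2\varepsilon^2+C\sqrt{\frac{\log 2N(\varepsilon)}{m}} .\tag{3}$$
We may assume that $m$ is large. Take $\varepsilon=C_0(\log m)^{-\alpha}$, with $C_0$ so large that Theorem 3 gives $\log N(\varepsilon)\le\sqrt m$. By Theorem 2, the right side of (3) is then at most $C(\delta_n^2+(\log m)^{-2\alpha})$, as required.

Sections 5.2 and 5.3 prove the upper bounds in Theorems 2 and 3. Section 5.4 proves all the lower bounds.

### 5.1 Technical Results

**Lemma 4.** *Let $1<\beta\le2$ and $f\in\mathcal M_\beta$. Let $M_0,\dots,M_t$ be a martingale taking finitely many values in $\mathbb D$, with $\mathbb E\|M_j-M_{j-1}\|^4\le\eta^4$ for all $j$. Then*
$$\bigl(\mathbb E(f(M_t)-f(M_0))^2\bigr)^{1/2}\le\sqrt t\,\eta+t\eta^\beta .$$

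The next lemma is the source of the exponent $\gamma$. It holds in every normed space, although a sample mean need not be close to its expectation in norm.

**Lemma 5.** *There are real numbers $b_1,\dots,b_{r+1}$ and $C$, depending only on $\beta$, with the following property. Let $g$ be $\beta$-smooth on a convex set $G$ of diameter at most $2$. Let $W_1,W_2,\dots$ be i.i.d. with finitely many values in $G$, and let $\bar W_t$ be the mean of the first $t$. Then for all $t\ge1$,*
$$\Bigl|\sum_{l=1}^{r+1}b_l\,\mathbb Eg(\bar W_{lt})-g(\mathbb EW_1)\Bigr|\le C[g]_\beta\,t^{-\gamma}.$$

Apply this on $G=\mathbb D$, with $W_j=e_{X_j}$ and $X_j\sim\rho$. Put $t'=(r+1)t$ and
$$K(x_1,\dots,x_{t'})=\sum_lb_l\,g\Bigl(\frac1{lt}\sum_{j\le lt}e_{x_j}\Bigr).$$
If $|g|\le1$, we obtain
$$|K|\le C,\qquad \Bigl|g(\rho^J)-\int K\,\rho^{\otimes t'}\Bigr|\le C[g]_\beta\,t^{-\gamma}\quad\text{for all }\rho\in\mathbb D.\tag{4}$$
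The constant does not depend on $J$.

The last two lemmas serve the lower bounds. We say that densities $p_1,\dots,p_N$ are *$\varepsilon$-shattered* if for every $\xi\in\{\pm1\}^N$ there is $f_\xi\in\mathcal M_\beta$ with $f_\xi(p_i)=\xi_i\varepsilon$ for all $i$.

**Lemma 6.** *Let $t$ be a $k$th power and $0<a\le1$. There are $N\ge e^{t/8}$ densities that are $ca^\beta t^{-\gamma}$-shattered. They satisfy $|p_i-1|\le a$ and have $s$-Hölder constant at most $Cat^{s/k}$.*

**Lemma 7.** *Let $\mathcal P$ be uniform on $N\ge2m$ densities that are $\varepsilon$-shattered, and let $\mu_i=0$. Then every predictor has risk at least $\varepsilon/2$ for some $f\in\mathcal M_\beta$, even if it observes $P_1,\dots,P_{m+1}$.*

### 5.2 Upper bound for a known functional

Let $t$ and $a$ be as in (1), so that
$$\delta_n\asymp a^\beta t^{-\gamma}+a/\sqrt t .$$
Fix $p\in\mathcal H$. Put $\pi_j=P(I_j)\le B/t$ and $q_j=p1_{I_j}/\pi_j$, ignoring cubes with $\pi_j=0$. By (A2) there is a constant $A$ with $|p-t\pi_j|\le Aa$ on $I_j$. Since $t=na^2$, this says that
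$$|q_j-u_j|\le\frac{A}{an\pi_j}\,u_j.\tag{5}$$

The histogram $\hat p=\sum_jN_ju_j/n$ satisfies $\|\hat p-p\|\le Aa+\sum_j|N_j/n-\pi_j|$. Hence $\mathbb E\|\hat p-p\|^2\le Ca^2$, which settles the case $\beta\le1$. The case $\beta>2$ follows from $\beta=2$, where already $\delta_n\asymp n^{-1/2}$.

So let $1<\beta\le2$. Take $\Lambda=\max\{8A,4B\}$. Take $J$ so that its cubes refine the $I_j$ and $\|p^J-p\|\le1/n$ on $\mathcal H$.

*Step 1: a good event.* Let $\Omega$ be the event that $N_j\le2n\pi_j+1/a$ for all $j$. Since $\mathbb Ee^{N_j}\le e^{(e-1)n\pi_j}$, we have $\mathbb P(\Omega^c)\le te^{-1/a}\le C/n$. Because $T_f$ is truncated, $\Omega^c$ contributes at most $C/n$ to the mean squared error.

*Step 2: comparison with true sampling.* Condition on counts $(N_j)$ in $\Omega$, and write $\mathbb E'$ for the conditional expectation. The points in $I_j$ are then i.i.d. from $q_j$, independently across cubes. For a nonempty cube, the mean of $\hat\rho_j$ is
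$$\rho_j=u_j+(q_j-u_j)/\tau_j .$$
We claim that $\rho_j$ is a probability density and that, for every bounded $\varphi$,
$$\mathbb E'\Bigl(\int\varphi\,d\hat\rho_j\Bigr)^2\le\int\varphi^2\rho_j.\tag{6}$$

If $\tau_j=1$, this is Jensen's inequality. If $\tau_j<1$, then $aN_j>\Lambda\ge2$, so $\Omega$ gives $N_j\le4n\pi_j\le4B/a^2$. By (5),
$$|q_j-u_j|/\tau_j\le(4A/\Lambda)\,u_j\le u_j/2 .$$
Thus $\rho_j\ge u_j/2$ and $q_j\le3u_j/2\le3\rho_j$. Moreover, $N_j\tau_j^2=\Lambda^2/(a^2N_j)\ge\Lambda^2/(4B)\ge3$. The conditional variance of $\int\varphi\,d\hat\rho_j$ is therefore
$$\frac{\operatorname{Var}_{q_j}\varphi}{N_j\tau_j^2}\le\operatorname{Var}_{\rho_j}\varphi .$$
Adding the squared mean proves (6).

Let $F(x)$ be the integrand in (2), with $g=f$. The $\hat\rho_j$ are conditionally independent and have mass one. Applying (6) to $F-f(p)$, one coordinate at a time, yields
$$\mathbb E'(T_f-f(p))^2\le\mathbb E'\bigl(F(Z)-f(p)\bigr)^2,\tag{7}$$
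where $Z$ has independent coordinates $Z_j\sim\rho_j$.

*Step 3: the spikes.* Put $\tilde p=\sum_jN_jq_j/n$. Since $(1-\tau_j)u_j+\tau_j\rho_j=q_j$, the density at which $F(Z)$ evaluates $f$ has conditional mean $\tilde p^J$. Revealing the $Z_j$ one at a time gives a martingale in $\mathbb D$. Its increments have norm at most $2\tau_jN_j/n\le2\Lambda a/t$. Lemma 4 gives
$$\mathbb E'\bigl(F(Z)-f(\tilde p^J)\bigr)^2\le C\bigl(a/\sqrt t+a^\beta t^{1-\beta}\bigr)^2\le C\delta_n^2.\tag{8}$$

*Step 4: the counts.* Now remove the conditioning. The martingale $M_j=\mathbb E[\tilde p^J\mid N_1,\dots,N_j]$ runs from $p^J$ to $\tilde p^J$. When $N_j$ is revealed, the conditional means of the later counts all move in the same direction, and the total remains $n$. Hence
$$\|M_j-M_{j-1}\|\le\frac2n\bigl|N_j-\mathbb E[N_j\mid N_1,\dots,N_{j-1}]\bigr| .$$
Conditional expectation contracts fourth moments, and $\mathbb E(N_j-n\pi_j)^4\le C(1+n\pi_j)^2\le Ca^{-4}$. So Lemma 4 applies with $\eta=C/(an)=Ca/t$, and
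$$\mathbb E\bigl(f(\tilde p^J)-f(p^J)\bigr)^2\le C\delta_n^2.\tag{9}$$

Finally, $|f(p^J)-f(p)|\le1/n$. Together with Step 1 and (7)–(9), this gives $\mathbb E(T_f-f(p))^2\le C\delta_n^2$. $\square$

### 5.3 Upper bound on the size of the net

We use the theorem of Kolmogorov and Tikhomirov (1959) that, for $0<\eta\le1$, the class $\mathcal H$ is covered by $\exp(C\eta^{-k/s})$ sup-norm balls of radius $\eta$.

In this subsection $t$ is any large integer, $a=t^{-s/k}$ and $\varepsilon=t^{-\alpha}=a^\beta t^{-\gamma}$. Partition $\mathcal H$ into at most $e^{Ct}$ sets of sup-norm diameter at most $2a$, and fix one part $\mathcal H'$.

*Step 1: a local polynomial.* Let $q=(1-a)\inf_{p\in\mathcal H'}p$ and $b=1-\int q$. Then $a\le b\le3a$. Each $p\in\mathcal H'$ can be written as
$$p=q+b\rho_p,\qquad \rho_p\in\mathbb D,\quad \rho_p\le B+2 .$$
For $f\in\mathcal M_\beta$, the function $g(\rho)=f(q+b\rho)$ is defined on all of $\mathbb D$. It satisfies $|g|\le1$ and $[g]_\beta\le(3a)^\beta$.

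The function $b\rho_p=p-q$ has Hölder constant at most $2L$. So for some $J\le t^C$, not depending on $f$, we have $|g(\rho_p)-g(\rho_p^J)|\le\varepsilon$ on $\mathcal H'$. By (4),
$$\Bigl|f(p)-\int K\,\rho_p^{\otimes t'}\Bigr|\le C\varepsilon\qquad(p\in\mathcal H').\tag{10}$$
Round the values of $K$ to multiples of $\varepsilon$. Then (10) still holds.

*Step 2: a short description.* The kernel $K$ is constant on products of the $J$ cubes. Thus
$$\int K\,\rho_p^{\otimes t'}=\mathbb E\Bigl[K(x)\prod_{j\le t'}\rho_p^J(x_j)\Bigr],$$
where $x$ is uniform over the $J^{t'}$ tuples of cube centres. The variable in brackets is bounded by $H=C(B+2)^{t'}\le e^{Ct}$.

Choose $\mathcal N\subset\mathcal H'$ with $\log|\mathcal N|\le t^C$, such that every element of $\mathcal H'$ is within $\varepsilon^{1/\min(\beta,1)}$ of $\mathcal N$. Put
$$M=\lceil4H^2\varepsilon^{-2}\log(2|\mathcal N|)\rceil\le e^{Ct}.$$
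By Hoeffding's inequality and a union bound, there are $M$ tuples over which the average of the bracket is within $\varepsilon$ of its expectation, for all $p\in\mathcal N$ at once.

Record these tuples and the values of $K$ at them. There are at most $(CJ^{t'}/\varepsilon)^M\le\exp(e^{Ct})$ possible records. Two functionals with the same record differ by at most $C\varepsilon$ on $\mathcal N$, and hence by at most $C\varepsilon$ on $\mathcal H'$.

*Step 3: all parts.* There are at most $e^{Ct}$ parts, so the number of lists consisting of one record per part is still at most $\exp(e^{Ct})$. Choosing one functional for each list that occurs gives $N(Ct^{-\alpha})\le\exp(e^{Ct})$. $\square$

### 5.4 Lower bounds

Apply Lemma 6 with $a=c_0t^{-s/k}$, where $c_0$ is small enough that the densities lie in $\mathcal H$. This gives $N\ge e^{t/8}$ densities that are $\varepsilon$-shattered, with $\varepsilon=ct^{-\alpha}$.

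*The net.* The $2^N$ functionals $f_\xi$ are $2\varepsilon$-separated on $\mathcal H$. So $N(\varepsilon/2)\ge2^N$, which completes Theorem 3.

*The term in $m$.* Let $t$ be the least $k$th power with $t\ge8\log(2m)$. Lemma 7 gives $R^*(m,n)\ge c(\log m)^{-\alpha}$.

*The terms in $n$.* Fix $\xi$, and let $T$ be any estimator based on one sample. It may be randomized and may depend on $\xi$. Truncation to $[-\varepsilon,\varepsilon]$ does not increase its error, and afterwards $|T-\xi_i\varepsilon|=\varepsilon-\xi_iT$. Therefore
$$\frac1N\sum_i\mathbb E_{p_i}|T-f_\xi(p_i)|\ge\varepsilon\,(1-\Delta_\xi),\qquad \Delta_\xi=\int\Bigl|\frac1N\sum_i\xi_i\,p_i^{\otimes n}\Bigr| .\tag{11}$$
For uniformly random signs, the Cauchy–Schwarz inequality gives
$$\mathbb E\Delta_\xi^2\le\frac1{N^2}\sum_i\Bigl(\int p_i^2\Bigr)^n\le e^{na^2-t/8}.$$
Take $t\asymp n^{k/(2s+k)}$, large enough that $na^2\le t/16$ and $t\ge32$. Then $\Delta_\xi\le1/2$ for some $\xi$, and (11) is at least $cn^{-\alpha k/(2s+k)}$.

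Next take $p_\pm=1\pm a\sin(2\pi x_1)$ with $a=cn^{-1/2}$, and $f(p)=\frac12\int p(x)\sin(2\pi x_1)\,dx$. For small $c$ we have $p_\pm\in\mathcal H$, $f\in\mathcal M_\beta$ and $f(p_\pm)=\pm a/4$. Inequality (11) applies with $N=2$ and $\Delta\le((1+a^2)^n-1)^{1/2}\le1/2$. This gives the lower bound $cn^{-1/2}$ and completes Theorem 2.

In both examples, fix $f$, let $\mathcal P$ be uniform on the chosen densities, and let $\mu_i=0$. The training data are independent of $(P_{m+1},\mathcal X_{m+1})$, so they merely randomize $T$. Hence $R^*(m,n)\ge c\delta_n$, which completes Theorem 1. $\square$

## 6 Uniform Integrability

For $\beta>1$, the exponent $\alpha$ stays positive as $s/k\to0$. This suggests that smoothness of the densities is not needed when they are observed directly.

For $\mathcal G\subset\mathbb D$, let $R^*_{\mathcal G}(m)$ be the minimax risk when $P_1,\dots,P_{m+1}$ are observed and (A2) is replaced by the requirement that $\mathcal P$ be concentrated on $\mathcal G$. Recall that $\mathcal G$ is uniformly integrable if $\sup_{p\in\mathcal G}\int(p-b)_+\to0$ as $b\to\infty$. By the Dunford–Pettis theorem, this is equivalent to relative weak compactness in $L_1$.

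**Theorem 8.**

1. *If $\mathcal G=\{p\in\mathbb D:p\le b\}$ with $b>1$, then $R^*_{\mathcal G}(m)\asymp(\log m)^{-\gamma}$, with constants that may depend on $b$.*
2. *For $\beta>1$, $R^*_{\mathcal G}(m)\to0$ if and only if $\mathcal G$ is uniformly integrable.*
3. *For $\beta\le1$, $R^*_{\mathcal G}(m)\to0$ if and only if $\mathcal G$ is totally bounded in $L_1$.*

**Proof.** *Part 1.* The lower bound follows from Lemmas 6 and 7, with $a=\min(1,b-1)$ and $t\asymp\log m$.

For the upper bound, use least squares over the functionals $p\mapsto\int K\,p^{\otimes t'}$ with $|K|\le C$, as in (4). These are uniformly bounded. They are linear in the feature $p^{\otimes t'}$, whose $L_2$ norm is at most $b^{t'/2}$. Their Rademacher complexity is thus at most $Cb^{t'/2}m^{-1/2}$.

As $J\to\infty$ we have $\|p^J-p\|\to0$ for every $p$. By (4) and dominated convergence, the $L_2(\mathcal P)$ distance from $f$ to this class is at most $Ct^{-\gamma}$. Symmetrization and contraction now give
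$$\mathbb E(\hat Y-f(P_{m+1}))^2\le C\bigl(t^{-2\gamma}+b^{t'/2}m^{-1/2}\bigr),\tag{12}$$
with $C$ independent of $b$. Take $t$ to be a small multiple of $\log m$.

*Part 2.* Suppose $\int(p-b)_+\le\eta$ on $\mathcal G$. The density $\bar p=\min(p,b)+\int(p-b)_+$ is bounded by $b+1$ and lies within $2\eta$ of $p$. Least squares on the $\bar p_i$ satisfies (12), with $b+1$ in place of $b$ and an extra approximation error $C\eta^2$. Letting $m\to\infty$, then $t\to\infty$, and then $\eta\to0$ proves sufficiency.

Now suppose $\mathcal G$ is not uniformly integrable. Writing $|A|$ for Lebesgue measure, the quantity
$$\sup\{P(A):p\in\mathcal G,\ |A|\le\eta\}$$
decreases to some $\delta>0$ as $\eta\downarrow0$. Fix $\eta$ for which it is at most $1.1\delta$. For $i\ge1$, choose $p_i\in\mathcal G$ and sets $A_i$ inductively so that
$$|A_i|\le2^{-i}\eta,\qquad \int_{A_i}p_i\ge0.9\delta,\qquad \int_{A_i}p_j\le2^{-i}\delta/10\quad(j<i).$$

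The sets $A_i'=A_i\setminus\bigcup_{j>i}A_j$ are disjoint. The nonnegative matrix $\Gamma=(\int_{A_j'}p_i)_{i,j\le2m}$ has diagonal entries at least $0.8\delta$ and row sums at most $1.1\delta$. Hence $\|\Gamma w\|_\infty\ge\frac\delta2\|w\|_\infty$ for all $w$.

For each sign vector $\xi$, the equation $\Gamma w=\frac\delta2\xi$ therefore has a solution with $\|w\|_\infty\le1$. The linear functional $f_\xi(p)=\sum_jw_jP(A_j')$ lies in $\mathcal M_\beta$. So $p_1,\dots,p_{2m}$ are $\delta/2$-shattered, and Lemma 7 gives $R^*_{\mathcal G}(m)\ge\delta/4$ for all $m$.

*Part 3.* This part is classical. If $\mathcal G$ is totally bounded, then $\mathcal M_\beta$ has finite uniform nets on $\mathcal G$, and least squares over them is uniformly consistent. Otherwise $\mathcal G$ contains an infinite $2\delta$-separated sequence $(p_i)$, for some $\delta\le1$. The functionals $\frac12\sum_{i\le2m}\xi_i(\delta-\|p-p_i\|)_+^\beta$ show that its first $2m$ terms are $\delta^\beta/2$-shattered, and Lemma 7 applies. $\square$

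## 7 Illustration of the Rates

The gain $\gamma$ depends on the use of the $L_1$ norm. If smoothness in (A1) is measured in $L_2$, the lower bounds of Section 5.4 hold with $\gamma=0$; see the remark after the proof of Lemma 6. The table compares the two cases for Lipschitz densities on $[0,1]^4$.

| $\beta$ | Minimax risk, $L_1$ smoothness | Lower bound, $L_2$ smoothness |
|---|---|---|
| $1$ | $(\log m)^{-1/4}+n^{-1/6}$ | $(\log m)^{-1/4}+n^{-1/6}$ |
| $5/4$ | $(\log m)^{-9/16}+n^{-3/8}$ | $(\log m)^{-5/16}+n^{-5/24}$ |
| $7/5$ | $(\log m)^{-3/4}+n^{-1/2}$ | $(\log m)^{-7/20}+n^{-7/30}$ |
| $2$ | $(\log m)^{-3/2}+n^{-1/2}$ | $(\log m)^{-1/2}+n^{-1/3}$ |
| $3$ | $(\log m)^{-9/4}+n^{-1/2}$ | $(\log m)^{-3/4}+n^{-1/2}$ |

## 8 Discussion and Conclusion

Without an assumption on intrinsic dimension, no finite order of smoothness restores a polynomial rate in $m$. Samples of polylogarithmic size already achieve the best possible rate. Within this regime, the restriction $\beta\le1$ of Póczos et al. marks a real boundary. Beyond it, the exponents are bounded away from zero uniformly in $k$, and for observed covariates weak compactness replaces norm compactness.

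Our results have three limitations. The upper bounds use smoothness of $f$ on all of $\mathbb D$, since they evaluate $f$ at spiky densities outside $\mathcal H$. We have treated only $s\le1$. Finally, our estimator uses $\beta$, $s$ and $L$, and it is not computationally efficient.

## References

- Bachoc, F., Béthune, L., González-Sanz, A. and Loubes, J.-M. (2023). Improved learning theory for kernel distribution regression with two-stage sampling. arXiv:2308.14335.
- Butzer, P. L. (1953). Linear combinations of Bernstein polynomials. *Canad. J. Math.* 5.
- Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
- Chassagneux, J.-F., Szpruch, L. and Tse, A. (2022). Weak quantitative propagation of chaos via differential calculus on the space of measures. *Ann. Appl. Probab.* 32.
- Hájek, P. and Johanis, M. (2014). *Smooth Analysis in Banach Spaces.* De Gruyter.
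- Ibragimov, I., Nemirovski, A. and Khasminskii, R. (1986). Some problems on nonparametric estimation in Gaussian white noise. *Theory Probab. Appl.* 31.
- Jourdain, B. and Tse, A. (2021). Central limit theorem over non-linear functionals of empirical measures with applications to the mean-field fluctuation of interacting diffusions. *Electron. J. Probab.* 26.
- Kim, K. and Kim, J. (2026). Semi-supervised learning with noisy proxy covariates: generalization bounds and distribution regression. arXiv:2606.00512.
- Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.
- Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.
- Kovachki, N., Lanthaler, S. and Mhaskar, H. (2024). Data complexity estimates for operator learning. Preprint.
- Mas, A. (2012). Lower bound in regression for functional data by representation of small ball probabilities. *Electron. J. Stat.* 6.
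- Meister, A. (2016). Optimal classification and nonparametric regression for functional data. *Bernoulli* 22.
- Nemirovski, A. (2000). *Topics in Non-Parametric Statistics.* Saint-Flour lectures, Springer.
- Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle.*
- Póczos, B., Rinaldo, A., Singh, A. and Wasserman, L. (2013). Distribution-free distribution regression. arXiv:1302.0082.
- Ryan, R. A. (1979). Dunford–Pettis properties. *Bull. Acad. Polon. Sci.* 27.
- Szabó, Z., Sriperumbudur, B., Póczos, B. and Gretton, A. (2016). Learning theory for distribution regression. *J. Mach. Learn. Res.* 17.

## Supplementary material

### Proof of Lemma 4

Put $\Delta_j=M_j-M_{j-1}$. Taylor's formula gives
$$f(M_t)-f(M_0)=\sum_jf'(M_{j-1})[\Delta_j]+\sum_jR_j,\qquad |R_j|\le\|\Delta_j\|^\beta .$$
The terms of the first sum are martingale differences with second moments at most $\eta^2$. Since $2\beta\le4$, we also have $(\mathbb ER_j^2)^{1/2}\le\eta^\beta$. Minkowski's inequality finishes the proof. $\square$

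### Proof of Lemma 5

Translate and rescale so that $\mathbb EW_1=0$ and $[g]_\beta\le1$. Then $0\in G$ and $\|x\|\le2$ on $G$. Write $g=\Pi+R$, where $\Pi$ is the Taylor polynomial of order $r$ at $0$. We have
$$[R]_\beta\le1,\qquad \|R^{(j)}(x)\|\le\|x\|^{\beta-j}\quad(0\le j\le r).\tag{13}$$

Expand $g^{(j)}(0)[\bar W_t,\dots,\bar W_t]$ and group the index tuples by their pattern of equalities. A pattern with $i$ distinct indices has weight $t(t-1)\cdots(t-i+1)/t^j$. For $j\ge1$, the pattern with $i=j$ has expectation zero. So $\mathbb E\Pi(\bar W_t)$ is a polynomial in $1/t$, of degree at most $r$, with constant term $g(0)$.

Choose the $b_l$ to solve the Vandermonde system $\sum_lb_l=1$ and $\sum_lb_ll^{-j}=0$ for $1\le j\le r$. It then suffices to prove
$$|\mathbb ER(\bar W_t)|\le Ct^{-\gamma}.$$

For $0\le i\le t$, let $S_i=t^{-1}\sum_{j\le i}W_j\in G$ and $w(i)=\mathbb ER(S_i)$. We must bound $w(t)$. For $\beta\le1$, (13) suffices. For $1<\beta\le2$, the linear term in each step has mean zero, so $|w(i+1)-w(i)|\le(2/t)^\beta$, and we sum over $i$.

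Now let $\beta=2\ell+\theta$, with $\ell\ge1$ an integer and $0<\theta\le2$. We may assume $t\ge\ell$.

*Step 1: differences of $w$.* Let $W$ be a fresh copy of $W_1$, and let $U$ be independent with density $2(1-u)$ on $[0,1]$. For a twice continuously differentiable $\phi$, Taylor's formula gives
$$\mathbb E\phi(x+\lambda W)-\phi(x)=\frac{\lambda^2}2\,\mathbb E\phi''(x+\lambda UW)[W,W],\tag{14}$$
whenever the arguments lie in $G$.

Let $\nabla$ denote the forward difference. Applying (14) $\ell$ times, we get for $0\le i\le t-\ell$
$$\nabla^\ell w(i)=(2t^2)^{-\ell}\,\mathbb E\,R^{(2\ell)}(S_i+Z)[V_1,V_1,\dots,V_\ell,V_\ell].\tag{15}$$
Here the $(U_j,V_j)$ are fresh copies of $(U,W)$, and $Z=t^{-1}\sum_{j\le\ell}U_jV_j$.

*Step 2: the expectation in (15) is $O(t^{-\theta/2})$.* Condition on the $U_j$ and $V_j$. Put
$$\phi(x)=R^{(2\ell-2)}(x)[V_2,V_2,\dots,V_\ell,V_\ell],$$
so that $\phi=R$ if $\ell=1$. By (13), $\phi$ is $(2+\theta)$-smooth, and its seminorm and derivatives are bounded by $C$.

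On the triangle $\mathbb T=\{u_1,u_2\ge0,\ u_1+u_2\le1\}$, write $\lambda=1-u_1-u_2$ and define
$$\psi(u)=\mathbb E\phi\bigl(\lambda(S_i+Z)+u_1V_1\bigr)-\phi(\lambda Z+u_1V_1).$$
The arguments are convex combinations of points of $G$. They are affine in $u$ with bounded slopes, so $[\psi]_{2+\theta}\le C$.

On the other hand, telescoping with (14) gives
$$\psi(u)=\frac{\lambda^2}{2t^2}\sum_{0\le j<i}\mathbb E\phi''\bigl(\lambda(S_j+UW/t+Z)+u_1V_1\bigr)[W,W].$$
There are at most $t$ summands. Each of them, multiplied by $\lambda^2$, has $\theta$-seminorm at most $C$. So $[\psi]_\theta\le C/t$.

Let $\Pi_1$ and $\Pi_2$ be the Taylor polynomials of $\psi$ at $0$, of orders $\lceil\theta\rceil+1$ and $\lceil\theta\rceil-1$ respectively. By the two seminorm bounds, both are within $Ct^{-1-\theta/2}$ of $\psi$ on $t^{-1/2}\mathbb T$. Thus the polynomial
$$v\mapsto(\Pi_1-\Pi_2)(t^{-1/2}v),$$
of degree at most three, is bounded by $Ct^{-1-\theta/2}$ on $\mathbb T$. By equivalence of norms, its coefficients obey the same bound. Since $\Pi_2$ has degree at most one, all second partial derivatives of $\psi$ at $0$ are $O(t^{-\theta/2})$.

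Now
$$(\partial_1-\partial_2)^2\psi(0)=\mathbb E\phi''(S_i+Z)[V_1,V_1]-\phi''(Z)[V_1,V_1].$$
By (13), the last term is $O(\|Z\|^\theta)=O(t^{-\theta})$. Hence the first term on the right is $O(t^{-\theta/2})$, uniformly in the conditioning variables. This proves the claim of Step 2.

*Step 3: summation.* We have shown that $|\nabla^\ell w(i)|\le Ct^{-2\ell-\theta/2}$. By (13), $|\nabla^jw(0)|\le Ct^{-\beta}$ for $j<\ell$. Summing $\ell$ times gives
$$|w(t)|\le C\bigl(t^{\ell-1-\beta}+t^{-\ell-\theta/2}\bigr)\le Ct^{-\beta/2}.\qquad\square$$

### Proof of Lemma 6

Cut $\mathcal K$ into equal cubes $I_1,\dots,I_t$, and let
$$\varphi_j(x)=1_{I_j}(x)\prod_{l=1}^k\sin(2\pi t^{1/k}x_l).$$
Then $\int\varphi_j=0$ and $\int\varphi_j^2=2^{-k}/t$. For $\omega\in\{\pm1\}^t$, the function $\sum_j\omega_j\varphi_j$ is bounded by $1$ and is $Ct^{1/k}$-Lipschitz. So $p_\omega=1+a\sum_j\omega_j\varphi_j$ is a density with the stated bounds.

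By the Varshamov–Gilbert bound, there is $\mathcal C\subset\{\pm1\}^t$ with $|\mathcal C|\ge e^{t/8}$ whose distinct elements differ in at least $t/4$ coordinates. We shatter $\{p_\omega:\omega\in\mathcal C\}$.

Define a linear map $z:L_1\to\mathbb R^t$ by $z_j(v)=2^k(t/a)\int v\varphi_j$. Then
$$z(p_\omega)=\omega,\qquad \|z(v)\|_{\ell_2}\le\|z(v)\|_{\ell_1}\le2^k(t/a)\|v\|.\tag{16}$$

Let $h(u)=\sqrt{1+u^2}-1$ if $\beta\le2$, and $h(u)=u^2$ if $\beta>2$. Put $\Psi_\omega(z)=t^{-1}\sum_jh(z_j-\omega_j)$. As $h$ is even and convex, $h(u-1)+h(u+1)\ge2h(1)>0.8$. Hence $\Psi_\omega+\Psi_{\omega'}>0.2$ for distinct $\omega,\omega'\in\mathcal C$.

Fix a smooth function $\chi$ with $\chi(0)=1$ that vanishes on $[0.1,\infty)$. For $\xi\in\{\pm1\}^{\mathcal C}$, set
$$F=\sum_{\omega\in\mathcal C}\xi_\omega\,\chi\circ\Psi_\omega,\qquad g=F\circ z .$$
The summands have disjoint supports, and $g(p_\omega)=\xi_\omega$. Write $D_j=\sup\|g^{(j)}\|$.

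If $\beta\le2$, then $|h'|,|h''|\le1$. So every first and second partial derivative of $F$ is $O(1/t)$. The norm of a multilinear form on $\ell_1$ is its largest absolute entry, and (16) gives
$$D_0\le C,\qquad D_1\le C/a,\qquad D_2\le Ct/a^2 .$$

If $\beta>2$, each summand of $F$ is, up to sign, a translate of $\chi(\|z\|_{\ell_2}^2/t)$. Its $j$th derivative has Euclidean operator norm at most $Ct^{-j/2}$. Now (16) gives
$$D_j\le C(\sqrt t/a)^j\qquad(0\le j\le r+1).$$

In all cases,
$$[g]_\beta\le(2D_r)^{r+1-\beta}D_{r+1}^{\beta-r}\le Ca^{-\beta}t^{\gamma},$$
and $D_0,\dots,D_r$ obey the same bound. Thus $f_\xi=ca^\beta t^{-\gamma}g$ belongs to $\mathcal M_\beta$ for a small constant $c$. $\square$

**Remark.** By Bessel's inequality, $\|z(v)\|_{\ell_2}\le C(\sqrt t/a)\|v\|_{L_2}$. With $h(u)=u^2$, the $j$th derivative of $g$ with respect to the $L_2$ norm is therefore $O(a^{-j})$. So for $L_2$ smoothness the lemma holds with $\gamma=0$, as used in Section 7.

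### Proof of Lemma 7

Let $f=f_\xi$ with $\xi$ uniformly random. With probability at least $1-m/N\ge1/2$, the covariate $P_{m+1}$ differs from $P_1,\dots,P_m$. On this event, given all the covariates, samples and training responses, $f(P_{m+1})$ is uniform on $\{\pm\varepsilon\}$. The conditional risk is then at least $\varepsilon$. The risk averaged over $\xi$ is thus at least $\varepsilon/2$, and so is the risk for some $\xi$. $\square$
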